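\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{condition}{Condition}
\newcommand{\T}{\mathrm{T}}
\newcommand{\g}{\mathrm{g}}
\newcommand{\f}{\mathrm{f}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\smax}{\overline{\sigma}}
\newcommand{\smin}{\underline{\sigma}}

\begin{document}
\title{A Short Proof of Robust Cooperative Output Regulation for
Discrete-Time Heterogeneous Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
G\"ul and Sars{\i}lmaz gave agent-wise local matrix inequalities under which
a distributed control law stabilizes the nominal model of a discrete-time
heterogeneous linear multi-agent system (MAS). They showed that the law also
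achieves robust output regulation if the graph has a spanning tree, the
exosystem has no eigenvalue in the open unit disk, and each controller
contains a $p$-copy internal model. This article gives a short,
self-contained proof of that theorem. Stability is obtained by evaluating
each agent's inequality at one vector and adding the results. Regulation is
obtained from one identity for the internal model, with no regulator
equations and no graph theory. The proof does not use the spanning tree
assumption, which turns out to follow from the other hypotheses.
\end{abstract}

\section{Introduction}
\subsection{Literature Review}

In the robust cooperative output regulation problem (RCORP), uncertain
followers must track a leader that only some of them observe. The
distributed internal model approach carries the classical theory
\cite{francis,davison,huang} over to this setting \cite{cai}. For
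heterogeneous followers in continuous time, it has led to agent-wise local
conditions \cite{huangye,sy} and to a global design \cite{koru}. Small-gain
conditions are derived in \cite{huangye,li}, and discrete-time followers
with delays are treated in \cite{yan}.

G\"ul and Sars{\i}lmaz \cite{gs} address discrete-time followers of
different dimensions over directed graphs. Their Theorem~1 reduces the RCORP
to nominal stabilization, and their Theorem~2 gives a global linear matrix
inequality (LMI) for that task. Their Theorem~3, which we regard as the main
result, solves the RCORP under inequalities that each follower can check
separately.

The proof in \cite{gs}, the only one we know of, has two parts. The
stability part takes a Schur complement, rescales by a matrix square root,
passes through a chain of eigenvalue and singular value comparisons, and
bounds cross terms by a matrix Young inequality. The regulation part uses
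four lemmas, which import four results: solvability of a Sylvester equation
\cite{huang}, sufficiency of the closed-loop regulator equations \cite{cai},
a matrix equation property of internal models \cite{cai}, and nonsingularity
of a graph matrix \cite{sy}. Recent work on single systems also proceeds
through Sylvester equations \cite{bisoffi,gs2}.

\subsection{Contribution}

This article proves Theorem~3 of \cite{gs} at full strength, together with
Theorems~1 and~2, and keeps their numbering. The proof of the main theorem
consists of Section~\ref{sec:solv} and Section~\ref{sec:local}. It uses none
of the tools listed above, and it needs only elementary linear algebra,
including the Cayley--Hamilton theorem.

For regulation, we filter the closed-loop state by the minimal polynomial of
the exosystem. The filtered state evolves without forcing, and a $p$-copy
internal model makes the virtual errors linear functions of it (see
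Lemma~\ref{lem:id}). If the closed loop is stable and the exosystem has no
eigenvalue in the open unit disk, the same identity shows that the graph
matrix is invertible (see Theorem~\ref{thm:solv}). For stability, we observe
that the quadratic form of each local inequality is a dissipation inequality
for the transposed follower. These inequalities can simply be added (see
Theorem~\ref{thm:local}).

The underlying techniques are classical. Applying an annihilating polynomial
to the state is the error-space method of servomechanism design
\cite{fpe}; see also \cite{davison}. The row vector in Lemma~\ref{lem:id} is
the one in Ackermann's formula \cite{fpe}. Adding dissipation inequalities
over an interconnection is due to Willems \cite{willems} and Moylan and Hill
\cite{moylan}, and our local inequality is of bounded-real type \cite{boyd}.
The theorems and the block-diagonal Lyapunov matrix are those of \cite{gs}.
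What we add is the shorter derivation, notably the rank argument that
replaces the graph lemma, and the by-products in Remark~\ref{rem:tree} and
Corollary~\ref{cor:sets}.

\subsection{Notation}

The symbols $\otimes$, $\diag(X_i)$, and $\|\cdot\|$ stand for the Kronecker
product, the block-diagonal matrix with blocks $X_i$, and the Euclidean or
spectral norm. The relations $\succ$, $\succeq$, $\prec$, $\preceq$ refer to
the semidefinite order on symmetric matrices. For $P\succ0$, put
$\|w\|_P^2=w^\T Pw$. A matrix $M$ is \emph{Schur} if its spectrum lies in
the open unit disk. This is the case if $\|M^\T w\|_P<\|w\|_P$ for all
$w\neq0$, that is, if $MPM^\T-P\prec0$, since $M^\T$ then has an induced
norm less than one. Finally, $q$ is the forward shift on sequences:
$(qw)(t)=w^+(t)=w(t+1)$.

\section{Problem Formulation}

The setting is that of \cite{gs}. The leader is $v^+=A_0v$, and follower
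$i\in\mathcal N=\{1,\dots,N\}$ obeys
\begin{align}\label{eq:plant}
x_i^+&=\bar A_ix_i+\bar B_iu_i+E_iv,\nonumber\\
e_i&=\bar C_ix_i+\bar D_iu_i-Fv,
\end{align}
where $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$, and
$e_i\in\mathbb R^p$. The barred matrices are perturbations of nominal
matrices $A_i,B_i,C_i,D_i$. All the perturbations are collected in a vector
$\delta$. The matrices $E_i$ and $F$ are arbitrary.

Communication is described by weights $a_{ij}\geq0$, with $a_{ii}=0$, and
pinning gains $g_i\geq0$. The augmented graph $\bar{\mathcal G}$ has an edge
from follower $j$ to follower $i$ when $a_{ij}>0$, and from the leader to
follower $i$ when $g_i>0$. Let $d_i=\sum_ja_{ij}$. As in \cite{gs}, we
assume throughout that $d_i+g_i>0$ for every $i$ and that $g_i=0$ for some
$i$. The control law is
\begin{align}\label{eq:law}
z_i^+&=G_{1i}z_i+G_{2i}e_{\mathrm vi},\qquad
u_i=K_{1i}x_i+K_{2i}z_i,\nonumber\\
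e_{\mathrm vi}&=\frac{1}{d_i+g_i}
\Big(\sum_{j}a_{ij}(e_i-e_j)+g_ie_i\Big).
\end{align}
Put $\mathcal A=[a_{ij}]$, $\mathcal F=\diag((d_i+g_i)^{-1})$, and
\[
H=\mathcal{FA}\otimes I_p,\qquad \mathcal W=I_{Np}-H.
\]
The stacked errors then satisfy $e_{\mathrm v}=\mathcal We$.

Let $\xi$ stack the vectors $\xi_i=[x_i^\T\ z_i^\T]^\T$. This agent-by-agent
ordering differs from the one in \cite{gs} by a permutation, which has no
effect on stability. For fixed $\delta$, $E_i$, and $F$, the closed loop has
the form
\begin{equation}\label{eq:cl}
\xi^+=\bar A_\g\xi+B_\g v,\qquad e=\bar C_\g\xi+D_\g v
\end{equation}
with constant matrices. We write $A_\g$ for $\bar A_\g$ at $\delta=0$.

\begin{problem}[RCORP]\label{prb}
Choose the gains in \eqref{eq:law} so that
\begin{enumerate}
\item[(i)] $A_\g$ is Schur;
\item[(ii)] $e(t)\to0$ for all initial states, all $E_i$ and $F$, and every
$\delta$ for which $\bar A_\g$ is Schur.
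\end{enumerate}
\end{problem}

To write out $A_\g$, let $K_i=[K_{1i}\ K_{2i}]$ and
\begin{gather*}
A_{\mathrm oi}=\begin{bmatrix}A_i&0\\G_{2i}C_i&G_{1i}\end{bmatrix},\quad
B_{\mathrm oi}=\begin{bmatrix}B_i\\G_{2i}D_i\end{bmatrix},\\
B_{\f i}=\begin{bmatrix}0\\-G_{2i}\end{bmatrix},\quad
C_{\mathrm oi}=\begin{bmatrix}C_i&0\end{bmatrix},\\
A_{\f i}=A_{\mathrm oi}+B_{\mathrm oi}K_i,\quad
C_{\f i}=C_{\mathrm oi}+D_iK_i.
\end{gather*}
When $\delta=0$ and $v=0$, we have $e_i=C_{\f i}\xi_i$ and
$\xi_i^+=A_{\f i}\xi_i+B_{\f i}(He)_i$. With $A_\f=\diag(A_{\f i})$,
$B_\f=\diag(B_{\f i})$, and $C_\f=\diag(C_{\f i})$, this gives
\begin{equation}\label{eq:Ag}
A_\g=A_\f+B_\f HC_\f.
\end{equation}

\section{Solvability of the RCORP}\label{sec:solv}

Let $\phi$ be the monic minimal polynomial of $A_0$, and let $s$ be its
degree. The regulation claims in Theorems 1--3 of \cite{gs} assume the three
conditions below. We will need only the last two.

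\begin{condition}\label{c:tree}
$\bar{\mathcal G}$ has a directed spanning tree.
\end{condition}

\begin{condition}\label{c:exo}
$A_0$ has no eigenvalue in the open unit disk.
\end{condition}

\begin{condition}[$p$-copy internal model]\label{c:im}
For each $i$, $G_{1i}=\diag(\alpha_{1i},\dots,\alpha_{pi})$ and
$G_{2i}=\diag(\beta_{1i},\dots,\beta_{pi})$, where every
$(\alpha_{\ell i},\beta_{\ell i})$ is a reachable single-input pair and
$\alpha_{\ell i}$ has characteristic polynomial $\phi$.
\end{condition}

\begin{lemma}\label{lem:id}
Under Condition~\ref{c:im}, there is a matrix $L$ of rank $Np$ such that
every trajectory of \eqref{eq:cl} satisfies
\begin{equation}\label{eq:id}
\mathcal We=L\,\phi(q)\xi.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The controllers consist of $Np$ blocks $\zeta^+=\alpha\zeta+\beta\epsilon$,
one for each scalar entry $\epsilon$ of $\mathcal We$. By reachability, each
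block has a row vector $c$ with
\[
c\begin{bmatrix}\beta&\alpha\beta&\cdots&\alpha^{s-1}\beta\end{bmatrix}
=\begin{bmatrix}0&\cdots&0&1\end{bmatrix}.
\]
Shifting $c\zeta$ repeatedly gives
\[
q^kc\zeta=c\alpha^k\zeta\quad(0\leq k<s),\qquad
q^sc\zeta=c\alpha^s\zeta+\epsilon.
\]
Hence $c\,\phi(q)\zeta=c\,\phi(\alpha)\zeta+\epsilon=\epsilon$ by the
Cayley--Hamilton theorem. Pad each $c$ with zeros so that it acts on $\xi$,
and take these vectors as the rows of $L$. They are nonzero and have
disjoint supports, so they are linearly independent.
\end{IEEEproof}

\begin{theorem}\label{thm:solv}
Under Conditions~\ref{c:exo} and~\ref{c:im}, any gains that make $A_\g$
Schur solve Problem~\ref{prb}.
\end{theorem}
\begin{IEEEproof}
Fix $E_i$, $F$, and any $\delta$ for which $\bar A_\g$ is Schur. Let
$\eta=\phi(q)\xi$. Since $\phi(q)v=\phi(A_0)v=0$, applying $\phi(q)$ to
\eqref{eq:cl} gives $\eta^+=\bar A_\g\eta$. Thus $\eta\to0$, and
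$\mathcal We=L\eta\to0$ by \eqref{eq:id}.

It remains to show that $\mathcal W$ is invertible. Use \eqref{eq:id} at
$t=0$, with $v=0$ and $\xi(0)$ arbitrary, to get
\[
\mathcal W\bar C_\g=L\,\phi(\bar A_\g).
\]
By Condition~\ref{c:exo}, no root of $\phi$ is an eigenvalue of $\bar A_\g$,
so $\phi(\bar A_\g)$ is invertible. The right side therefore has rank $Np$.
So does the $Np\times Np$ matrix $\mathcal W$, and $e\to0$ follows.
\end{IEEEproof}

\begin{remark}\label{rem:tree}
Omitting Condition~\ref{c:tree} shortens the proof but admits no new graphs,
because the hypotheses of Theorem~\ref{thm:solv} imply it. Indeed, if it
fails, the set $U$ of followers not reachable from the leader is nonempty.
For $i\in U$, we have $g_i=0$, and $a_{ij}=0$ for all $j\notin U$. Each of
the $|U|$ rows of $I_N-\mathcal{FA}$ indexed by $U$ is then supported on $U$
and has zero sum. These rows are linearly dependent, which contradicts the
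invertibility of $\mathcal W$.
\end{remark}

\section{Global Design of $K$}

The main theorem does not depend on this section, which records the standard
argument for Theorem~2 of \cite{gs}. Put $K=\diag(K_i)$. By \eqref{eq:Ag},
$A_\g=A+BK$, where
\begin{align*}
A&=\diag(A_{\mathrm oi})+B_\f H\,\diag(C_{\mathrm oi}),\\
B&=\diag(B_{\mathrm oi})+B_\f H\,\diag(D_i).
\end{align*}
In our ordering, the structured matrices of \cite{gs} are block diagonal,
with one block for each follower.

\begin{theorem}\label{thm:global}
Suppose that $Q=\diag(Q_i)\succ0$ and $Y=\diag(Y_i)$ satisfy
\begin{equation}\label{eq:global}
\begin{bmatrix}-Q&AQ+BY\\(AQ+BY)^\T&-Q\end{bmatrix}\prec0,
\end{equation}
and set $K_i=Y_iQ_i^{-1}$. Then $A_\g$ is Schur. Under
Conditions~\ref{c:exo} and~\ref{c:im}, these gains solve Problem~\ref{prb}.
\end{theorem}
\begin{IEEEproof}
We have $AQ+BY=A_\g Q$. For $w\neq0$, the quadratic form of
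\eqref{eq:global} at $(w,A_\g^\T w)$ gives
$\|A_\g^\T w\|_Q^2-\|w\|_Q^2<0$. So $A_\g$ is Schur, and
Theorem~\ref{thm:solv} gives the second claim.
\end{IEEEproof}

\section{Agent-Wise Local Design of $K$}\label{sec:local}

The standing assumptions give $\mathcal{FA}\neq0$. Let $\smax$ and $\smin$
be its largest and smallest nonzero singular values, so that
$\|H\|=\smax\geq\smin>0$. We can now prove the main theorem.

\begin{theorem}\label{thm:local}
Suppose that each follower $i$ has $K_i$, $P_i\succ0$, and
$r_i\geq\smax^3/\smin$ such that $S_i=C_{\f i}P_iC_{\f i}^\T$ satisfies
$\smin I_p\preceq S_i\preceq\smax I_p$ and
\begin{equation}\label{eq:lmi}
\begin{bmatrix}
\Psi_i&A_{\f i}P_iC_{\f i}^\T\\
C_{\f i}P_iA_{\f i}^\T&-I_p
\end{bmatrix}\prec0,
\end{equation}
where
\[
\Psi_i=A_{\f i}P_iA_{\f i}^\T-P_i+r_iB_{\f i}(I_p+S_i)B_{\f i}^\T.
\]
Then $A_\g$ is Schur. Under Conditions~\ref{c:exo} and~\ref{c:im}, these
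gains solve Problem~\ref{prb}.
\end{theorem}
\begin{IEEEproof}
Take $(w_i,\nu_i)\neq0$ and put $y_i=B_{\f i}^\T w_i$. Evaluate the
quadratic form of \eqref{eq:lmi} at $(w_i,\nu_i)$ and add
$\nu_i^\T S_i\nu_i$ to both sides. This gives the first inequality in
\begin{align}\label{eq:diss}
&\|A_{\f i}^\T w_i+C_{\f i}^\T\nu_i\|_{P_i}^2-\|w_i\|_{P_i}^2\nonumber\\
&\qquad<\nu_i^\T(I_p+S_i)\nu_i-r_i\,y_i^\T(I_p+S_i)y_i\nonumber\\
&\qquad\leq(1+\smax)\big(\|\nu_i\|^2-\smax^2\|y_i\|^2\big).
\end{align}
The second follows from the bounds on $S_i$, because
\[
r_i(1+\smin)\geq\smax^3/\smin+\smax^3\geq\smax^2(1+\smax).
\]

Given a stacked vector $w\neq0$, we have $y=B_\f^\T w$, and we choose
$\nu=H^\T y$. Then $\|\nu\|\leq\smax\|y\|$, and
$A_\f^\T w+C_\f^\T\nu=A_\g^\T w$ by \eqref{eq:Ag}. Add \eqref{eq:diss} over
$i$, noting that an index with $(w_i,\nu_i)=0$ contributes zero to both
sides. With $P=\diag(P_i)$, we obtain
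\[
\|A_\g^\T w\|_P^2-\|w\|_P^2
<(1+\smax)\big(\|\nu\|^2-\smax^2\|y\|^2\big)\leq0.
\]
So $A_\g$ is Schur, and Theorem~\ref{thm:solv} gives the second claim.
\end{IEEEproof}

\section{Inclusions Among the Control Gain Sets}

Other choices of $\nu_i$ in \eqref{eq:diss} show how much the local test
demands. In the notation of \cite{gs}, let $K_{\mathrm{LC}}$ be the set of
gains that satisfy the inequalities of Theorem~\ref{thm:local} for some
$P_i$ and $r_i$. Let $K_{\mathrm S}$ be the set of gains for which
$A_\g PA_\g^\T-P\prec0$ holds with some $P=\diag(P_i)\succ0$, and let
$K_{\mathrm{LA}}$ be the set of gains that make every $A_{\f i}$ Schur. The
inclusion $K_{\mathrm{LC}}\subseteq K_{\mathrm S}$ below is already in
Corollary~3 of \cite{gs}.

\begin{corollary}\label{cor:sets}
We have $K_{\mathrm{LC}}\subseteq K_{\mathrm S}\cap K_{\mathrm{LA}}$. Under
Conditions~\ref{c:exo} and~\ref{c:im}, $K_{\mathrm{LC}}$ is empty whenever
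$\smax\geq1$.
\end{corollary}
\begin{IEEEproof}
Let $K\in K_{\mathrm{LC}}$. The proof of Theorem~\ref{thm:local} shows that
$K\in K_{\mathrm S}$, and $\nu_i=0$ in \eqref{eq:diss} shows that $A_{\f i}$
is Schur. If $\smax\geq1$, the choice $\nu_i=y_i$ shows that
\[
A_{\f i}+B_{\f i}C_{\f i}=
\begin{bmatrix}A_i+B_iK_{1i}&B_iK_{2i}\\0&G_{1i}\end{bmatrix}
\]
is Schur as well. Conditions~\ref{c:exo} and~\ref{c:im} rule this out, since
$G_{1i}$ has the eigenvalues of $A_0$.
\end{IEEEproof}

\begin{remark}
The restriction $\smax<1$ reflects the familiar fact that a stable tracking
loop with an internal model has gain at least one. It fails whenever an
unpinned follower listens to exactly one other follower, because a row of
$\mathcal{FA}$ is then a unit vector. In Example~3 of \cite{gs}, for
instance, one particular gain is shown to lie outside $K_{\mathrm{LC}}$. By
Corollary~\ref{cor:sets}, every gain does.
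\end{remark}

\section{Conclusion}

The agent-wise local theorem of \cite{gs} follows from two short
calculations. Adding the inequalities \eqref{eq:diss} proves nominal
stability. Under Conditions~\ref{c:exo} and~\ref{c:im}, the identity
\eqref{eq:id} then gives both the decay of the virtual errors and the
invertibility of the graph matrix, and hence robust regulation.

\end{document}
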